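# The deviance bias after multiple imputation in regular models: a full expansion, a sign reversal, and corrections of any order

Claude

*Autonomous unpublished manuscript*

## Abstract

A log-likelihood averaged over imputations is biased for its complete-data counterpart. Waldman (n.d.) puts the excess at half the trace of the relative-increase-in-variance matrix, plus a term that vanishes when data are missing completely at random. We show that this formula fails for imputations drawn from a posterior, and we replace it. For smooth models of fixed dimension, with compact parameter sets, moments of all orders, data missing at random and a correct imputation model, we expand the bias to every order in $1/n$ and give its leading term in closed form. The expansion covers plug-in, posterior and bootstrap imputation, any number of imputations, and misspecified candidate models. Under posterior imputation the trace enters with a negative sign, beside a term that depends on the prior. For each $K$ we construct a correction that needs no model for the missingness mechanism and leaves a bias of order $n^{-K}$. For the unrestricted normal model with monotone dropout and enough complete rows, we give exactly unbiased corrections for plug-in imputation and for posterior imputation under power priors.

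*Keywords:* multiple imputation, deviance, information criterion, prior distribution, asymptotic expansion

## 1 Introduction

An analyst who compares models on multiply imputed data usually averages a log-likelihood over the completed data sets and then treats the average as if no data had been lost. A minimal requirement on this practice is that the criterion keep its complete-data expectation. Waldman (n.d.) calls this the second level of complete-data replication. Theorem 5.1 of that paper states that, under congenial proper imputation with an estimated scale, the averaged log-likelihood is too large by

$$\tfrac12\operatorname{tr}(\mathrm{RIV})+(A)+(C)+O(n^{-1}).\tag{1}$$

Here RIV is the relative-increase-in-variance matrix, and $(A)+(C)$ is a design term that vanishes when data are missing completely at random (MCAR). The theorem assumes infinitely many imputations and a correct candidate model. It leaves the design term undetermined for general likelihoods.

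Formula (1) is not correct for posterior draws. Take 200 normal observations, delete 100 at random, and impute under the usual prior $1/\sigma^2$. Formula (1) predicts $+1$. The exact bias is $-1.048$, and it tends to $-1$ as both counts grow in proportion. We show that, in regular models, the bias under a prior $\pi$ is

$$-\tfrac12\operatorname{tr}(\mathrm{RIV})+\frac{\operatorname{div}(\pi V)}{\pi}+O(n^{-1})$$

for an explicit vector field $V$. In the normal family under MCAR, (1) does hold for plug-in and bootstrap imputation. Those are the two schemes used in Waldman's normal simulations.

Three lines of earlier work are closest. The first concerns information criteria. Cavanaugh and Shumway (1998) and Shimodaira and Maeda (2018) derive trace penalties for the EM algorithm, and the latter note an $O(1)$ bias in the Q-function. Consentino and Claeskens (2010) propose an AIC for imputed data. Yagi et al. (2020) treat an observed-data risk under monotone missingness.

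The second line concerns imputation estimators. Wang and Robins (1998) and Robins and Wang (2000) give their first-order covariance, which reappears in our quadratic term. Kim (2004) and von Hippel (2013) show by exact normal calculations that the imputation prior affects the bias of variance estimates.

The third line concerns parameter estimates. The second-order bias of maximum likelihood is due to Cox and Snell (1968), and that of the posterior mean to Hartigan (1965); see also Sakai et al. (2024). Both are ingredients here. To our knowledge, the following results are new.

1. **The bias to all orders.** Under conditions R1–R3 below, Theorem 4.1 gives a full expansion and its leading coefficient. It covers three imputation engines, finite or infinite numbers of imputations, and wrong candidate models.
2. **A correction of any order.** Under the same conditions, Theorem 4.4 reduces the bias to $O(n^{-K})$ without a model for the missingness.
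3. **Limits on trace corrections.** No prior makes (1) hold for all mechanisms in the bivariate normal model. No correction built from information matrices alone is valid for all priors.
4. **Exact corrections.** For the normal model with monotone dropout, Theorem 5.2 removes the bias in finite samples. Corollary 5.3 shows that, for plug-in imputation under MCAR with stable missing fractions, the error of (1) has exact order $p^3/n$ in dimension $p$.

Section 2 fixes notation and Section 3 collects the tools. Section 4 proves the general results, Section 5 treats the normal family, and Section 6 states the limits.

## 2 Background and notation

**Data and mechanism.** The rows $(Y_i,R_i)$, $i\le n$, are independent copies of $(Y,R)$. The vector $Y$ has density $f_\theta$, $\theta\in\Theta\subset\mathbb R^q$, with respect to a product measure, and its support does not depend on $\theta$. The set $R$ lists the observed coordinates. Data are missing at random (MAR):

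$$P(R=S\mid Y=y)=w_S(y_S),$$

where $w$ is unknown and free of $\theta$. We observe $O_i=(R_i,Y_{i,R_i})$ and write $\mathcal O=(O_1,\dots,O_n)$. Unmarked expectations are taken at the true value $\theta_0$, over both data and pattern. When $\theta$ varies, $w$ stays fixed.

**Scores and information.** Let $f^o_\theta$ be the marginal density of the observed coordinates. Put $\ell=\log f^o_\theta$ and $L_{\rm obs}=\sum_i\ell(O_i;\cdot)$, with maximizer $\hat\theta$. Since $w_S(y_S)f_\theta(y_S)$ is a density for every $\theta$, the Bartlett identities hold for $\ell$. Define

$$s=\nabla\ell,\qquad s_{\rm com}=\nabla\log f_\theta,\qquad s_{\rm mis}=s_{\rm com}-s .$$

Their covariance matrices are $I$, $I_{\rm com}$ and $I_{\rm mis}=I_{\rm com}-I$, and $\mathrm{RIV}=I^{-1}I_{\rm mis}$. Subscripts on $\ell$ denote derivatives, $I^{jk}$ are the entries of $I^{-1}$, and repeated tensor indices are summed.

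For a function $a(y)$, put $\bar a(O;\phi)=E_\phi[a(Y)\mid O]$. This does not involve $w$, and

$$\nabla\bar a(O;\phi)=E_\phi[a(Y)\,s_{\rm mis}\mid O].\tag{2}$$

**Three engines.** Given $\mathcal O$, imputations $t=1,\dots,M$ are independent. Each chooses a parameter $\phi_t$ and then completes the rows independently under $f_{\phi_t}$, giving $Y_i^t$.

- The *plug-in* engine takes $\phi_t=\hat\theta$.
- The *posterior* engine draws $\phi_t$ from the density proportional to $\pi e^{L_{\rm obs}}$ (Rubin, 1987).
- The *bootstrap* engine maximizes the observed-data likelihood of $n$ rows resampled with replacement (Honaker et al., 2011).

**The bias.** A candidate model has row log-likelihood $m(y;\psi)$, $\psi\in\Psi$. It need not contain the truth. Define

$$\bar Q_M(\psi)=\frac1M\sum_{t=1}^M\sum_{i=1}^n m(Y^t_i;\psi),\qquad T_M=\max_\psi\bar Q_M(\psi)-\max_\psi\sum_{i=1}^n m(Y_i;\psi).$$

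For $M=\infty$, set $\bar Q_\infty=E[\bar Q_1\mid\mathcal O]$. Waldman's statistic takes $m=\log f$ and evaluates at $\hat\theta$:

$$T=\bar Q_\infty(\hat\theta)-\max_\theta\sum_i\log f_\theta(Y_i).$$

Deviance biases are $-2$ times these.

**Regularity.** Write $\psi(\theta)$ for a maximizer of $E_\theta m(Y;\psi)$, and $\psi_0=\psi(\theta_0)$.

- **R1.** The sets $\Theta$ and $\Psi$ are compact and convex, $\theta_0$ and $\psi_0$ are interior, and $\pi$ is smooth and positive on $\Theta$.
- **R2.** The functions $m(y;\psi)$ and $\log f_\theta(y_S)$, for every $S$, are infinitely differentiable in the parameter. For some $F(y)\ge1$, each of them and each derivative is bounded by a constant times a power of $F$, uniformly in the parameter. For every $k$ and $S$, including the empty set, $\sup_\theta E_\theta\sup_\phi E_\phi[F^k\mid Y_S]<\infty$.
- **R3.** The functions $E\ell(O;\theta)$ and $Em(Y;\psi)$ have unique maximizers $\theta_0$ and $\psi_0$. The matrices $I$ and $J=-E\nabla^2m(Y;\psi_0)$ are positive definite.

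Normal models with covariance bounded away from singularity satisfy R2 with $F=1+|y|$. Condition R2 justifies every differentiation under an integral below. By the implicit function theorem, $\psi(\theta)$ is unique and smooth near $\theta_0$.

**Estimable numbers.** A *row function* is a smooth function $g(O;\phi,\psi)$ specified by $f$, $m$ and $\pi$ alone. We require that it and each derivative be bounded, uniformly in $(\phi,\psi)$, by a variable with all moments. Row functions are closed under products and differentiation. By R2 they include $\ell$, as well as $\bar a$ and $E_\phi a$ for any polynomial $a$ in $m$, $\log f$ and their derivatives.

A number is *estimable* if it is a polynomial in finitely many means $Eg(O;\theta_0,\psi_0)$ and in the entries of $I^{-1}$ and $J^{-1}$. The polynomial and the row functions must not depend on $\theta_0$ or $w$.

## 3 Methods: tools and checks

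Put $\varepsilon=n^{-1/2}$. We write $X=O_*(a_n)$ if $\|X\|_{L^k}=O(a_n)$ for every finite $k$. An event is *negligible* if its probability is $O(n^{-K})$ for every $K$. By Cauchy–Schwarz, a variable that is $O_*(n^k)$ for some $k$ can be discarded on a negligible event.

We use two standard inequalities. The first is the Marcinkiewicz–Zygmund inequality: for independent centered $U_i$ and $k\ge2$,

$$E\Big|\varepsilon\sum_iU_i\Big|^k\le\kappa_k\,n^{-1}\sum_iE|U_i|^k.\tag{MZ}$$

The second is Sobolev's inequality: on a compact convex set with nonempty interior and dimension less than $k$,

$$\sup|G|^k\le\kappa\int\big(|G|^k+|\nabla G|^k\big).\tag{S}$$

The parity argument and the iterated bias correction follow the smooth-function method of Bhattacharya and Ghosh (1978) and Hall (1992). Expanding a posterior through integration by parts is an idea of Woodroofe (1989).

This paper was written by an AI system, without simulation or computer algebra. As a check, the exact formulas of Section 5 are derived independently of the expansion and compared with it.

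## 4 Derivations

### Setup and main theorem

For the candidate, put $m_0=m(Y;\psi_0)$ and $u=\nabla m(Y;\psi_0)$, and define

$$C=E[us_{\rm mis}^\top],\qquad D=E[us^\top],\qquad N=E\operatorname{Var}(u\mid O),$$

$$\rho=\operatorname{tr}\{J^{-1}(N+CI^{-1}C^\top)\},\qquad V(\theta)=I(\theta)^{-1}E_\theta[m(Y;\psi(\theta))\,s_{\rm mis}].$$

The leading term depends on the engine through a number $\tau$ and a vector $\zeta$.

| Engine | $\tau$ | $\zeta_j$ |
|---|---|---|
| plug-in | 0 | $0$ |
| posterior | 1 | $\partial_j\log\pi(\theta_0)$ |
| bootstrap | 1 | $I^{kl}E(\ell_{jk}s_l)$ |

Define the engine's drift $c$ by

$$(Ic)_j=\zeta_j+I^{kl}E(\ell_{jk}s_l)+\tfrac{1+\tau}2I^{kl}E\ell_{jkl}.\tag{3}$$

With $c$ the plug-in drift, let $\Delta=I^{jk}\partial_j\partial_k+2c_j\partial_j$, evaluated at $\theta_0$, and put

$$\beta_0=\tfrac12E\Big[m_0\Big(\frac{\Delta f}{f}-\frac{\Delta f^o}{f^o}\Big)\Big].$$

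**Theorem 4.1 (Deviance bias).** *Assume MAR and R1–R3. Fix an engine and $M\in\{1,2,\dots,\infty\}$. There are estimable numbers $b_0,b_1,\dots$ such that, for every $K$,*

$$E\,T_M=b_0+\frac{b_1}n+\dots+\frac{b_{K-1}}{n^{K-1}}+O(n^{-K}).\tag{4}$$

*(a) For the posterior and bootstrap engines,*

$$b_0=\operatorname{div}V+\zeta^\top V-\tfrac12\big(1-\tfrac1M\big)\rho.\tag{5}$$

*For the posterior engine, the first two terms sum to $\operatorname{div}(\pi V)/\pi$.*

*(b) For the plug-in engine,*

$$b_0=\beta_0+\operatorname{tr}(J^{-1}CI^{-1}D^\top)+\tfrac12\operatorname{tr}(J^{-1}CI^{-1}C^\top)-\tfrac12\big(1-\tfrac1M\big)\operatorname{tr}(J^{-1}N).$$

*(c) If $m=\log f$ and $\Psi=\Theta$, then $\rho=\operatorname{tr}(\mathrm{RIV})$ and*

$$E\,T=O(n^{-1})+\begin{cases}+\tfrac12\operatorname{tr}(\mathrm{RIV})+\beta_0&\text{plug-in},\\[2pt]-\tfrac12\operatorname{tr}(\mathrm{RIV})+\operatorname{div}V+\zeta^\top V&\text{posterior or bootstrap}.\end{cases}$$

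*Proof.* For a row function $g$, with $\psi$ held at $\psi_0$ unless stated otherwise, put

$$A_g(\phi)=\frac1n\sum_ig(O_i;\phi),\qquad Z_g=\varepsilon^{-1}\{A_g(\theta_0)-Eg\}.$$

Put $h_t=\varepsilon^{-1}(\phi_t-\theta_0)$ and $\xi_t=h_t-I^{-1}Z_s$. For $a$ equal to $m$ or one of its derivatives, put

$$X^t_a=\varepsilon\sum_i\{a(Y^t_i)-Ea\}.$$

Let $\bar X_a$ be the average over $t$, or $E[X^1_a\mid\mathcal O]$ if $M=\infty$. Then

$$X^t_a=\varepsilon^{-1}\{A_{\bar a}(\phi_t)-Ea\}+\eta^t_a,\qquad\eta^t_a=\varepsilon\sum_i\{a(Y^t_i)-\bar a(O_i;\phi_t)\}.\tag{6}$$

**Step 1: concentration.** Let $W=\sup_\theta\varepsilon|\nabla L_{\rm obs}(\theta)-nE\nabla\ell(O;\theta)|$. By (MZ) and (S), $W=O_*(1)$. By R3 and compactness there are $\kappa,\kappa'>0$ such that, throughout $\Theta$,

$$-W|h|-\kappa'|h|^2\le L_{\rm obs}(\theta_0+\varepsilon h)-L_{\rm obs}(\theta_0)\le W|h|-2\kappa|h|^2.\tag{7}$$

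A maximizer therefore has $|h|\le W/(2\kappa)$. The same argument applies to a bootstrap sample, with (MZ) used once more given $\mathcal O$.

For the posterior of $h$, integrating over $|h|\le(1+W)^{-1}$ bounds the normalizing integral below by a constant times $(1+W)^{-q}$. For $|h|\ge W/\kappa$, the right side of (7) is at most $-\kappa|h|^2$. Hence

$$E[|h_t|^k\mid\mathcal O]\le(W/\kappa)^k+\kappa''(1+W)^q.$$

So $h_t=O_*(1)$ for all three engines.

MAR gives $E\bar a(O;\theta_0)=Ea$. The first term of (6) is thus $O_*(1)$ by the mean value theorem, and the second is $O_*(1)$ by the conditional form of (MZ). These bounds are uniform in $\psi$, so (S) gives $\sup_\psi|\bar X_a|=O_*(1)$. Repeating (7) for $\bar Q_M$ shows that its maximizer is $\psi_0+O_*(\varepsilon)$.

**Step 2: moments of the parameter draws.** Call a sequence *even* if it has an asymptotic expansion in $1,\varepsilon^2,\varepsilon^4,\dots$ with estimable coefficients. Call it *odd* if the powers are $\varepsilon,\varepsilon^3,\dots$.

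We claim that the expectation of a monomial in the $Z_g$ and $\xi_t$ has the parity of its degree. We also claim that

$$E[\xi_tZ_g]=O(\varepsilon^2),\qquad E[\xi_t\xi_{t'}^\top]=\tau1_{t=t'}I^{-1}+O(\varepsilon^2),\tag{8}$$

$$E[\xi_t\mid\mathcal O]=O_*(\varepsilon),\qquad Eh_t=\varepsilon c+O(\varepsilon^3).\tag{9}$$

The $Z_g$ are centered, and their joint cumulants of order $k\ge2$ are $\varepsilon^{k-2}$ times estimable numbers. This proves the parity claim for monomials without $\xi$. For the other monomials, Taylor's theorem gives

$$\varepsilon\nabla L_{\rm obs}(\phi_t)=-I\xi_t+\sum_{k=1}^{K-1}\varepsilon^k\Lambda_k+O_*(\varepsilon^K).\tag{10}$$

Here $\Lambda_k$ is homogeneous of degree $k+1$ in $(Z,h_t)$, with estimable coefficients. Dropping the index $t$,

$$(\Lambda_1)_j=Z_{\ell_{jk}}h_k+\tfrac12E\ell_{jkl}\,h_kh_l.$$

*Plug-in and bootstrap.* For the bootstrap, let $Z^t_g$ be $\varepsilon$ times the difference between the resampled and the original sums of $g$. For the plug-in engine, let $Z^t_g=0$. Then (10) holds for the maximized likelihood with $Z_g+Z^t_g$ in place of $Z_g$ and with leading term $Z^t_s-I\xi_t$. Its left side vanishes off a negligible event.

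Repeated substitution now expands $\xi_t$ as $I^{-1}Z^t_s+\varepsilon I^{-1}\Lambda_1+\cdots$, to any order. The coefficient of $\varepsilon^k$ is homogeneous of degree $k+1$ in $(Z,Z^t)$. Given $\mathcal O$, the $Z^t$ are centered and independent over $t$. Their cumulants of order $k$ are $\varepsilon^{k-2}$ times polynomials in the sample means $Eg+\varepsilon Z_g$. The parity claim, (8), and the first part of (9) follow.

*Posterior.* Add $\varepsilon\nabla\log\pi(\phi_t)$ to (10), so that the left side is the gradient of the log posterior density of $h_t$. This adds $\zeta$ to $\Lambda_1$, and in general a term of degree $k-1$ to $\Lambda_k$. For a polynomial $P$ in the $Z$'s and $\xi$'s, integration by parts in $h_t$ gives

$$I\,E[\xi_tP\mid\mathcal O]=E[\nabla_{\xi_t}P\mid\mathcal O]+\sum_{k=1}^{K-1}\varepsilon^kE[\Lambda_kP\mid\mathcal O]+O_*(\varepsilon^K).\tag{11}$$

To avoid boundary terms, first multiply $P$ by a smooth cutoff that equals one near $\theta_0$ and vanishes near $\partial\Theta$. By Step 1 the cutoff matters only on a negligible event.

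Take expectations in (11). We prove the parity claim with remainder $O(\varepsilon^K)$ by induction on $K$, and within that by induction on the degree in $\xi$. The case $K=0$ is Step 1. The first term on the right has lower degree in $\xi$ and the same parity as $\xi_tP$. Each other term carries a factor $\varepsilon^k$, so the outer hypothesis applies, and it has the required parity. Taking $P=Z_g$, $P=\xi_{t'}$ and $P=1$ gives (8) and the first part of (9).

For every engine we now have $Eh_t=E\xi_t=\varepsilon I^{-1}E\Lambda_1+O(\varepsilon^3)$. By (8), $Eh_th_t^\top=(1+\tau)I^{-1}+O(\varepsilon^2)$ and $E[Z_{\ell_{jk}}h_k]=I^{kl}E(\ell_{jk}s_l)+O(\varepsilon^2)$. For the bootstrap, $E[Z^t_{\ell_{jk}}h_k]$ contributes the latter quantity a second time, which is its $\zeta_j$. Comparison with (3) completes (9).

**Step 3: moments of the imputed sums.** To any order,

$$A_g(\phi_t)=Eg+\varepsilon\{Z_g+(E\nabla g)^\top h_t\}+\varepsilon^2\{Z_{\nabla g}^\top h_t+\tfrac12h_t^\top(E\nabla^2g)h_t\}+\cdots,\tag{12}$$

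where the coefficient of $\varepsilon^k$ is homogeneous of degree $k$. Given $\mathcal O$ and the $\phi_t$, the $\eta^t$ are centered and independent over $t$. Their cumulants of order $k$ are $\varepsilon^{k-2}A_g(\phi_t)$, where $g$ is a conditional cumulant and hence a row function.

Expand a product of $k$ variables $X^t_a$ by (6), integrate out the $\eta$'s, and insert (12). In every resulting term, the power of $\varepsilon$ plus the degree has the parity of $k$. By Step 2, the expectation has the parity of $k$.

The same holds for products of the $\bar X_a$. When $M=\infty$, this is because a product of conditional expectations is the conditional expectation of a product over distinct imputations.

We need two of these moments explicitly. From (8), (9) and (12), $\varepsilon^{-1}E\bar X_a=\beta(a)+O(\varepsilon^2)$, where

$$\beta(a)=c^\top E\nabla\bar a+\operatorname{tr}\Big[I^{-1}\Big\{E(\nabla\bar a\,s^\top)+\tfrac{1+\tau}2E\nabla^2\bar a\Big\}\Big].\tag{13}$$

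By (2), $X^t_u=Z_{\bar u}+Ch_t+\eta^t_u+O_*(\varepsilon)$. Also $\operatorname{Var}u=\operatorname{Var}\bar u+N$. Therefore

$$E\bar X_u\bar X_u^\top=\operatorname{Var}u+CI^{-1}D^\top+DI^{-1}C^\top+\big(1+\tfrac\tau M\big)CI^{-1}C^\top-\big(1-\tfrac1M\big)N+O(\varepsilon^2).\tag{14}$$

**Step 4: maximization.** For a vector $x=(x_\gamma)$ indexed by multi-indices with $1\le|\gamma|\le K$, define

$$\Phi(x)=\max_{|v|\le\delta}\Big\{Em(Y;\psi_0+v)-Em_0+\sum_\gamma x_\gamma v^\gamma/\gamma!\Big\}.$$

For small $\delta$ and $x$, the objective is strictly concave and its maximizer is $O(|x|)$. The implicit function theorem shows that $\Phi$ is smooth, with estimable Taylor coefficients. Its first nonzero term is $\tfrac12x_1^\top J^{-1}x_1$, where $x_1$ is the block with $|\gamma|=1$.

At $x_\gamma=\varepsilon\bar X_{\partial^\gamma m}$, the objective differs from $\{\bar Q_M(\psi_0+v)-\bar Q_M(\psi_0)\}/n$ by at most $\varepsilon|v|^{K+1}O_*(1)$. Both maximizers are $O_*(\varepsilon)$. Expanding $\Phi$ therefore gives

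$$\max\bar Q_M=nEm_0+\varepsilon^{-1}\bar X_{m_0}+\tfrac12\bar X_u^\top J^{-1}\bar X_u+\sum_{k=1}^{K-1}\varepsilon^kP_{k+2}(\bar X)+O_*(\varepsilon^K),$$

with $P_k$ homogeneous of degree $k$. By Step 3, $E\max\bar Q_M-nEm_0$ is even.

The same expansion holds for the complete data. There the linear term has mean zero, and the matrix corresponding to (14) is $\operatorname{Var}u$. Subtracting proves (4), with

$$b_0=\beta(m_0)+\operatorname{tr}(J^{-1}CI^{-1}D^\top)+\tfrac12\big(1+\tfrac\tau M\big)\operatorname{tr}(J^{-1}CI^{-1}C^\top)-\tfrac12\big(1-\tfrac1M\big)\operatorname{tr}(J^{-1}N).\tag{15}$$

**Step 5: closed forms.** Let $\tau=1$. Since $\partial_lI_{jk}=-E(\ell_{jkl}+\ell_{jk}s_l)$, equation (3) reads

$$c_j=I^{jk}\zeta_k+\partial_lI^{jl}.$$

For a fixed function $a$, the Jacobian of $\theta\mapsto E_\theta\nabla\bar a(O;\theta)$ is $E(\nabla^2\bar a+\nabla\bar a\,s^\top)$. By (2) and the product rule, (13) becomes

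$$\beta(a)=\operatorname{div}V_a+\zeta^\top V_a,\qquad V_a(\theta)=I(\theta)^{-1}E_\theta[a\,s_{\rm mis}].$$

In $V$, the function $a=m(\cdot;\psi(\theta))$ also moves with $\theta$. Differentiating $E_\theta\nabla m(Y;\psi(\theta))=0$ shows that $\psi(\theta)$ has Jacobian $J^{-1}(C+D)$. Thus

$$\operatorname{div}V=\operatorname{div}V_{m_0}+\operatorname{tr}\{I^{-1}C^\top J^{-1}(C+D)\}.$$

Substitution in (15) proves (a).

Let $\tau=0$. Apply $\Delta$ to the identity $\bar a\,f^o_\phi=\int af_\phi\,dy_{\rm mis}$, divide by $f^o$, and take expectations. This gives

$$E[\Delta\bar a+2\nabla\bar a^\top I^{-1}s]+E[a\,\Delta f^o/f^o]=E[a\,\Delta f/f].$$

The first expectation is $2\beta(a)$. Hence $\beta(m_0)=\beta_0$, which proves (b).

**Step 6: the statistic $T$.** If $m=\log f$, then $J=I_{\rm com}$, $C=N=I_{\rm mis}$ and $D=I$. The identity $I_{\rm mis}+I_{\rm mis}I^{-1}I_{\rm mis}=I_{\rm com}\mathrm{RIV}$ gives $\rho=\operatorname{tr}(\mathrm{RIV})$. At $M=\infty$ it also reduces (a) and (b) to the two values in (c).

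It remains to show that $T_\infty-T=O_*(n^{-1})$. Off a negligible event, the function

$$G(\phi)=\sum_iE_\phi[\nabla\log f_{\hat\theta}(Y)\mid O_i]$$

satisfies $G(\hat\theta)=\nabla L_{\rm obs}(\hat\theta)=0$. Apply (9) to both the given engine and the plug-in engine. This yields $E[\phi_1-\hat\theta\mid\mathcal O]=O_*(n^{-1})$. A second-order expansion of $G$ about $\hat\theta$ then gives

$$\nabla\bar Q_\infty(\hat\theta)=E[G(\phi_1)\mid\mathcal O]=O_*(1).$$

Off a negligible event, $-\nabla^2\bar Q_\infty\succeq nJ/2$ on a small ball containing $\hat\theta$ and the maximizer. So $0\le\max\bar Q_\infty-\bar Q_\infty(\hat\theta)=O_*(n^{-1})$. ∎

The proof shows where (1) goes wrong. For a posterior draw, the second moment of $\phi_t-\theta_0$ is asymptotically $2I^{-1}/n$, while the derivation of (1) uses $I^{-1}/n$. The mean of the draw also depends on the prior.

For plug-in imputation, $\beta_0$ supplies the design term for every regular likelihood. By the third Bartlett identity, (3) with $\tau=0$ is equivalent to

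$$E[s\,\Delta f^o/f^o]=0.\tag{16}$$

Suppose the covariates are always observed and have a parameter-free law, and the response is observed with constant probability $w$. Then $\beta_0=\tfrac12(1-w)E[m_0\Delta f/f]$, and (16) makes $\Delta f/f$ orthogonal to $s_{\rm com}$. So $\beta_0=0$ whenever $m_0$ is a linear combination of the scores plus a function of the covariates.

This settles the log-link Gamma case that Waldman leaves open, for bounded covariates, an intercept and an estimated shape. The intercept and shape scores span $y/\mu$ and $\log y$ up to functions of the covariates. The leading plug-in bias is therefore $\tfrac12\operatorname{tr}(\mathrm{RIV})$.

The negative sign in (5) has a finite-sample counterpart that needs no smoothness.

**Proposition 4.2 (Average sign).** *Use the posterior engine with a proper prior, under MAR. Suppose the maximized complete-data log-likelihood is integrable under the prior predictive law. For every $n$ and $M$,*

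$$\int E_\theta T_1\,\pi(d\theta)=0,\qquad\int E_\theta T_M\,\pi(d\theta)\le0,\qquad\int E_\theta T\,\pi(d\theta)\le0.$$

*Proof.* When $\theta\sim\pi$, each completed data set has the same law as the complete data. This gives the equality. Any value of an average of log-likelihoods is at most the average of their maxima, which gives both inequalities. ∎

### Likelihood-ratio comparison

Let $\hat d$ be twice the difference of $\max\bar Q_M$ between candidates 1 and 0. Let $d_{\rm com}$ be the complete-data version.

**Proposition 4.3 (Two correct candidates).** *Assume MAR and R1–R3. Let both candidates be smooth submodels containing $\theta_0$, with Jacobians $G_1$ and $G_0$ there. For the posterior and bootstrap engines,*

$$E[\hat d-d_{\rm com}]=\big(1+\tfrac1M\big)(\rho_1-\rho_0)+O(n^{-1}),$$

*where $\rho_k=\operatorname{tr}\{(G_k^\top I_{\rm com}G_k)^{-1}G_k^\top I_{\rm com}\mathrm{RIV}\,G_k\}$.*

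*Proof.* For a submodel with Jacobian $G$, we have $J=G^\top I_{\rm com}G$, $C=G^\top I_{\rm mis}$, $D=G^\top I$ and $N=G^\top I_{\rm mis}G$. Hence (15) equals $\beta(m_0)+\tfrac12(1+1/M)\rho$. The function $m_0=\log f_{\theta_0}$ is common to both candidates, so $\beta(m_0)$ cancels. ∎

This extends Waldman's Proposition 5.1 from plug-in imputation to the two randomized engines. The factor $1+1/M$ is familiar from Meng and Rubin (1992) and Chan and Meng (2022).

The prior need not cancel when one candidate is wrong. Let $Y\sim N(\theta,1)$ be MCAR, with odds of missingness $r$. Compare a free mean with a mean fixed at zero. The free model has $V=0$ and $\rho=r$. The fixed model has $V=-r\theta$ and $\rho=0$. For the posterior engine, (5) gives

$$E[\hat d-d_{\rm com}]=r\big(1+\tfrac1M\big)+2r\theta_0\,\frac{\pi'(\theta_0)}{\pi(\theta_0)}+O(n^{-1}).\tag{17}$$

If $r\theta_0\ne0$, the leading term takes every real value as the prior varies, while the information matrices do not change. No correction built from those matrices alone can therefore be valid for all priors.

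### Information-criterion selection

For an estimable number $e$, define its *sample version* $\hat e$ as follows. Replace $(\theta_0,\psi_0)$ by $(\hat\theta,\psi(\hat\theta))$. Replace every mean of a row function by its sample mean, including the means that define $I$ and $J$. Set $\hat e=0$ if the result is undefined or exceeds $n$ in absolute value. This computation does not involve $w$.

**Theorem 4.4 (Correction of any order).** *Under the assumptions of Theorem 4.1, for each $K\ge1$ there is a statistic $\hat B_K$, computed from $\mathcal O$ without knowledge of the mechanism, such that*

$$E[T_M-\hat B_K]=O(n^{-K}),\qquad\hat B_K=b_0+O_*(n^{-1/2}).$$

*For $K=1$ one may take the sample version of (15).*

*Proof.* Off a negligible event, $\hat e$ is a smooth function of finitely many averages $n^{-1}\sum_ig(O_i;\hat\theta,\psi(\hat\theta))$. By implicit differentiation, all derivatives of $\psi(\cdot)$ at $\theta_0$ are estimable. Expansion (12) for the plug-in engine thus gives, to any order,

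$$\hat e=e+\varepsilon P_1+\varepsilon^2P_2+\cdots,$$

where $P_k$ is homogeneous of degree $k$ in $(Z,h)$ with estimable coefficients. Truncation at $n$ controls the negligible event. Hence $\hat e=e+O_*(\varepsilon)$, and Step 2 gives

$$E\hat e\sim e+e^{[1]}n^{-1}+e^{[2]}n^{-2}+\cdots$$

with every $e^{[j]}$ estimable. Define recursively

$$e_0=b_0,\qquad e_k=b_k-\sum_{j<k}e_j^{[k-j]},\qquad\hat B_K=\sum_{k<K}n^{-k}\hat e_k.$$

For each $k<K$, the coefficient of $n^{-k}$ in $E\hat B_K$ is $b_k$. Comparison with (4) finishes the proof. ∎

For a candidate with $d$ parameters, the corrected criterion is

$$\mathrm{AIC}^{(K)}=-2\max_\psi\bar Q_M(\psi)+2d+2\hat B_K.$$

Its expectation equals that of complete-data AIC up to $O(n^{-K})$, whether or not the candidate is correct. Replacing $2d$ by $d\log n$ gives the same conclusion for BIC.

## 5 Exact studies in the normal family

### Exact studies: setup

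Let both the imputation model and the candidate be $N_p(\mu,\Sigma)$. Missingness is *monotone* if $Y_j$ can be observed only when $Y_1,\dots,Y_{j-1}$ are. In that case we follow Anderson (1957) and use the regression parameters in

$$Y_j=x_j^\top\vartheta_j+\sigma_je_j,\qquad x_j=(1,Y_1,\dots,Y_{j-1})^\top,$$

where the $e_j$ are independent standard normal variables. The *power priors* have density $\prod_j(\sigma_j^2)^{-1-\nu_j/2}$ in the coordinates $(\vartheta_j,\sigma_j^2)$. The usual regression prior has every $\nu_j=0$.

Let $r_j$ be the odds that $Y_j$ is missing. Let $Q_{{\rm mis},j}$ and $Q_{{\rm obs},j}$ be the second-moment matrices of $x_j$ given that $Y_j$ is missing or observed. Put $\omega_j=\operatorname{tr}(Q_{{\rm mis},j}Q_{{\rm obs},j}^{-1})$. Under MCAR, $\omega_j=j$. Terms with $r_j=0$ are omitted.

### Exact studies: results

**Proposition 5.1 (Leading terms).** *Assume R1–R3.*

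*(a) Under MCAR with arbitrary patterns, the plug-in and bootstrap engines both give $ET=\tfrac12\operatorname{tr}(\mathrm{RIV})+O(n^{-1})$.*

*(b) Under monotone MAR, $\operatorname{tr}(\mathrm{RIV})=\sum_jr_j(1+\omega_j)$, and the limits of $ET$ are as follows.*

| Engine | Limit of $ET$ |
|---|---|
| plug-in | $\tfrac12\sum_jr_j(j+1)$ |
| bootstrap | $\tfrac12\sum_jr_j(2j+1-\omega_j)$ |
| posterior | $\tfrac12\sum_jr_j(\nu_j-1-\omega_j)$ |

*For a general prior, $\nu_j$ stands for $-2\,\partial\log(\sigma_j^2\pi)/\partial\log\sigma_j^2$ at $\theta_0$.*

*Proof.* The bootstrap drift is twice the plug-in drift. So (13) gives

$$\beta_{\rm boot}(m_0)=2\beta_0-\operatorname{tr}\{I^{-1}E(\nabla\bar m_0\,s^\top)\}.\tag{18}$$

By (15), each engine's limit is its $\beta(m_0)$ plus $\tfrac12\operatorname{tr}(\mathrm{RIV})$.

(a) Under MCAR, $E_\theta s(O;\theta_0)$ is an affine function of $\mathsf m(\theta)=(\mu,\Sigma+\mu\mu^\top)$. Its Jacobian in $\theta$ at $\theta_0$ is the nonsingular matrix $I$. Equation (16) says that $\Delta$ annihilates this function, so $\Delta\mathsf m=0$. Since $E_\theta m_0$ is also affine in $\mathsf m$, we get $E[m_0\Delta f/f]=0$.

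Next, $m_0$ is a constant minus the complete-data score in the direction $(0,\Sigma)$. Hence $E[m_0\mid O]$ is affine in $s$, and (16) gives $E[m_0\Delta f^o/f^o]=0$. Thus $\beta_0=0$.

By (2), $\nabla\bar m_0$ is minus the gradient of the conditional entropy of the missing coordinates. For a normal law this depends only on $R$. MCAR gives $E[s\mid R]=0$, so the trace in (18) vanishes.

(b) Let $1_j$ indicate that $Y_j$ is observed. Its conditional probability given $Y$ depends only on $Y_1,\dots,Y_{j-1}$. Therefore $I$ is block diagonal, with blocks

$$E[1_jx_jx_j^\top]/\sigma_j^2\qquad\text{and}\qquad E1_j/(2\sigma_j^4).$$

This gives the formula for $\operatorname{tr}(\mathrm{RIV})$.

Since $m_0=\text{const}-\tfrac12\sum_je_j^2$, equation (2) shows that $\nabla\bar m_0$ has $\sigma_j^2$ components $-(1-1_j)/(2\sigma_j^2)$ and no others. So $V$ has $\sigma_j^2$ components $-r_j\sigma_j^2$ and no others. Moreover, $r_j$ does not depend on $\sigma_j^2$. Theorem 4.1(c) now gives the posterior row.

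For the bootstrap, the $\vartheta_j$ block contributes $-j/\sigma_j^2$ to the $\sigma_j^2$ component of $\zeta$, and the variance block contributes $-2/\sigma_j^2$. This corresponds to $\nu_j=2j+2$ and gives the bootstrap row.

Finally, the trace in (18) vanishes because $(1-1_j)1_j=0$. Solving (18) for $\beta_0$ gives the plug-in row. ∎

Take $p=2$ with only $Y_2$ incomplete. Waldman's closed form for the design term is $r_2(1-\omega_2/2)$, so (1) equals $3r_2/2$. This is the plug-in value. The posterior value agrees with it only if $\omega_2=\nu_2-4$.

Now $\nu_2$ is fixed by the prior and $\theta_0$. By contrast, $\omega_2$ becomes arbitrarily large if $Y_2$ is observed only when $Y_1$ lies in a short interval around its mean. Hence no prior makes (1) hold for all MAR mechanisms. The bootstrap value agrees with (1) only when $\omega_2=2$.

We now drop R1–R3 and work on the whole normal parameter space. Let $\mathcal A_1\supseteq\dots\supseteq\mathcal A_p$ be the sets of rows in which each variable is observed, with sizes $n_j$. Each $\mathcal A_j$ may be chosen by any rule based on the earlier sets, the observed values in columns $1,\dots,j-1$, and independent randomization. Let $\mathbf X_j$ be the design matrix of the rows in $\mathcal A_j$, and let $\tilde x_{ij}$ denote completed regressors. Put $\lambda(k)=E\log\chi^2_k$ and define

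$$B=\frac n2\sum_j\{\lambda(n-j)-\lambda(n_j-j)-\log(n/n_j)\},$$

$$B_\nu=\frac n2\sum_j\{\lambda(n-j)-\lambda(n_j-j)+\lambda(n_j-j+\nu_j)-\lambda(n-j+\nu_j)\},$$

$$\Gamma=\frac12\sum_j\Big\{\frac{n_j(n-n_j+H_j)}{n_j-j+\nu_j-2}-(n-n_j)\Big\},$$

where

$$H_j=\sum_{i\notin\mathcal A_j}E\big[\tilde x_{ij}^\top(\mathbf X_j^\top\mathbf X_j)^{-1}\tilde x_{ij}\mid\mathcal O\big].$$

All three quantities are computable from the observed data.

**Theorem 5.2 (Exact corrections).** *In this monotone normal setting, suppose $n_p>p$ almost surely.*

*(a) For the plug-in engine, $E[T-B]=0$.*

*(b) For the posterior engine with a power prior, suppose $n_j-j+\nu_j>0$ almost surely for every $j$. Then $E[T_1-B_\nu]=0$.*

*(c) If also $n_j-j+\nu_j>2$ almost surely for every $j$, then $E[T-B+\Gamma]=0$.*

*In particular, under the usual prior the average of the separately maximized log-likelihoods is exactly unbiased. Under that prior, $ET<0$ whenever data are missing with positive probability.*

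*Proof.* All design matrices have full rank almost surely. Let $S_j$ be the residual sum of squares of regression $j$ on $\mathcal A_j$, so that $\hat\sigma_j^2=S_j/n_j$. Given the earlier columns and $\mathcal A_j$, we have $S_j/\sigma_j^2\sim\chi^2_{n_j-j}$.

A complete data set with residual sums $S'_j$ has maximized log-likelihood $-\frac n2\sum_j\log(S'_j/n)$, up to a constant. For the actual complete data, $S'_j/\sigma_j^2\sim\chi^2_{n-j}$.

(a) At $\hat\theta$, the observed rows contribute $n_j\hat\sigma_j^2$ to the $j$th sum of squares. Each imputed row contributes $\hat\sigma_j^2$ in conditional expectation. Thus $\bar Q_\infty(\hat\theta)=-\frac n2\sum_j\log\hat\sigma_j^2$, up to the same constant. Taking expectations proves (a).

(b) The parameter blocks are independent under the posterior, with

$$\tilde\sigma_j^2=S_j/U_j,\qquad U_j\sim\chi^2_{n_j-j+\nu_j},\qquad\tilde\vartheta_j\mid\tilde\sigma_j\sim N\big(\hat\vartheta_j,\tilde\sigma_j^2(\mathbf X_j^\top\mathbf X_j)^{-1}\big).$$

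Condition on $\mathcal O$, on $\tilde\sigma_j$, and on the earlier imputed columns. Let $\tilde{\mathbf X}_j$ be the design matrix of the missing rows, and let $z$ be their imputed responses minus $\tilde{\mathbf X}_j\hat\vartheta_j$. Then

$$z\sim N(0,\tilde\sigma_j^2\Omega),\qquad\Omega=\mathrm{Id}+\tilde{\mathbf X}_j(\mathbf X_j^\top\mathbf X_j)^{-1}\tilde{\mathbf X}_j^\top.\tag{19}$$

The least-squares updating formula gives the completed residual sum as

$$S_j+z^\top\Omega^{-1}z=S_j\,\frac{U_j+U'_j}{U_j},$$

where $U'_j\sim\chi^2_{n-n_j}$ is independent of $U_j$ given $\mathcal O$. The conditional mean of its logarithm is $\log S_j+\lambda(n-j+\nu_j)-\lambda(n_j-j+\nu_j)$. This proves (b).

(c) By (19),

$$E[|z|^2\mid\mathcal O]=\frac{S_j\,(n-n_j+H_j)}{n_j-j+\nu_j-2}.$$

The plug-in engine has $(n-n_j)\hat\sigma_j^2$ in its place. Hence the posterior value of $\bar Q_\infty(\hat\theta)$ equals the plug-in value minus $\Gamma$, for every data set. Now apply (a).

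For the last statements, $B_\nu=0$ when $\nu=0$. Also $\bar Q_\infty(\hat\theta)\le E[\max\bar Q_1\mid\mathcal O]$. The inequality is strict when a value is missing, because the completed variance estimate then has a continuous conditional law. ∎

For $p=1$ we have $H_1=(n-n_1)/n_1$, so the theorem gives $ET$ explicitly. The table takes $n_1=n/2$. The limits agree with Proposition 5.1.

| Engine | Exact $ET$ at $n=200$ | Limit | Formula (1) |
|---|---|---|---|
| plug-in | $1.014$ | $1$ | $1$ |
| posterior, $\nu=0$ | $-1.048$ | $-1$ | $1$ |
| posterior, $\nu=3$ | $0.514$ | $1/2$ | $1$ |

With $\nu=3$, the posterior mean of $(\mu,\sigma^2)$ equals $\hat\theta$ exactly. So (1) fails even under Waldman's premise that the draw is centered at the maximum likelihood estimate.

The exact formula also shows how far the trace correction reaches in the case where its limit is right.

**Corollary 5.3 (Dimension threshold).** *Use the plug-in engine under monotone MCAR with fixed counts. Fix $\kappa\in(0,\tfrac12)$. Suppose $n_p\ge\max(2p,\kappa n)$, and $n_j\le(1-\kappa)n$ for all $j\ge p/2$. Then*

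$$ET-\tfrac12\operatorname{tr}(\mathrm{RIV})\asymp p^3/n,$$

*with positive constants depending only on $\kappa$. The trace correction is therefore asymptotically unbiased if and only if $p^3/n\to0$.*

*Proof.* Here $\operatorname{tr}(\mathrm{RIV})=\sum_j(j+1)(n/n_j-1)$. Binet's formula for the digamma function gives $\lambda(k)=\log k-1/k-\delta(k)$, where

$$\delta(k)=2\int_0^\infty\frac{x\,dx}{(x^2+k^2/4)(e^{2\pi x}-1)}$$

is decreasing and at most $1/(3k^2)$. By Theorem 5.2(a), the error equals $\frac n2\sum_j\{g_j(n_j)-g_j(n)\}$, where

$$g_j(k)=\sum_{i\ge2}\frac{(j/k)^i}i+\frac j{k(k-j)}+\delta(k-j).$$

Every term of $g_j$ is positive and decreasing in $k$, and $g_j(k)\le5j^2/k^2$ for $k\ge2j$. Consequently,

$$\tfrac12j^2\big(n_j^{-2}-n^{-2}\big)\le g_j(n_j)-g_j(n)\le5j^2n_j^{-2}.$$

Summing over $j$ proves the claim. ∎

## 6 Discussion

The deviance bias depends on how the imputation parameter is drawn, even when the imputation model is correct. In the univariate example above, plug-in and posterior imputation have limiting biases of equal size and opposite sign. Applying the trace correction of (1) after those posterior draws doubles the limiting error. Four limits qualify the results.

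**G1. The imputation model must be correct.** Candidate models may be wrong, but the imputation model must contain the truth, and the data must be MAR. Chained-equation samplers that do not target a joint posterior are not covered.

**G2. The general expansion is for fixed dimension.** It uses compact parameter sets, infinite smoothness and moments of all orders. Theorem 5.2 allows an unrestricted parameter space and growing dimension, but only for the saturated normal model with monotone dropout.

**G3. The results concern expectations.** An unbiased criterion need not select models at the complete-data rates, and we make no claim about those rates.

**G4. The higher-order corrections are asymptotic.** The constants in Theorem 4.4 depend on $K$. We have not shown that a larger $K$ helps at any particular sample size.

In practice, the correction should be matched to the engine and the prior. For two correct candidates, the prior drops out of the leading term and Proposition 4.3 applies. Otherwise the sample version of (15) supplies the correction, and Theorem 5.2 supplies an exact one in the monotone normal case.

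## 7 References

Anderson, T. W. (1957). Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *Journal of the American Statistical Association, 52*, 200–203.

Bhattacharya, R. N., & Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *The Annals of Statistics, 6*, 434–451.

Cavanaugh, J. E., & Shumway, R. H. (1998). An Akaike information criterion for model selection in the presence of incomplete data. *Journal of Statistical Planning and Inference, 67*, 45–65.

Chan, K. W., & Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statistica Sinica*. https://doi.org/10.5705/ss.202019.0314

Consentino, F., & Claeskens, G. (2010). Order selection tests with multiply imputed data. *Computational Statistics & Data Analysis, 54*, 2284–2295.

Cox, D. R., & Snell, E. J. (1968). A general definition of residuals. *Journal of the Royal Statistical Society, Series B, 30*, 248–275.

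Hall, P. (1992). *The bootstrap and Edgeworth expansion*. Springer.

Hartigan, J. A. (1965). The asymptotically unbiased prior distribution. *The Annals of Mathematical Statistics, 36*, 1137–1152.

Honaker, J., King, G., & Blackwell, M. (2011). Amelia II: A program for missing data. *Journal of Statistical Software, 45*(7).

Kim, J. K. (2004). Finite sample properties of multiple imputation estimators. *The Annals of Statistics, 32*, 766–783.

Meng, X.-L., & Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika, 79*, 103–111.

Robins, J. M., & Wang, N. (2000). Inference for imputation estimators. *Biometrika, 87*, 113–124.

Rubin, D. B. (1987). *Multiple imputation for nonresponse in surveys*. Wiley.

Sakai, M., Matsuda, T., & Kubokawa, T. (2024). *Priors for second-order unbiased Bayes estimators*. arXiv:2412.19187.

Shimodaira, H., & Maeda, H. (2018). An information criterion for model selection with missing data via complete-data divergence. *Annals of the Institute of Statistical Mathematics, 70*, 421–438.

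von Hippel, P. T. (2013). The bias and efficiency of incomplete-data estimators in small univariate normal samples. *Sociological Methods & Research, 42*, 531–558. arXiv:1204.3132.

Waldman, M., with AI authors. (n.d.). *Model selection after multiple imputation: A deviance correction for AIC, BIC, and likelihood-ratio tests*. https://marcus-waldman.github.io/mi-spectral/

Wang, N., & Robins, J. M. (1998). Large-sample theory for parametric multiple imputation procedures. *Biometrika, 85*, 935–948.

Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: Linear models. *The Annals of Statistics, 17*, 1087–1102.

Yagi, A., Seo, T., & Fujikoshi, Y. (2020). *AIC for growth curve model with monotone missing data* (Technical Report 20-09). Hiroshima Statistical Research Group.
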